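# Characterizing Smoothing Advantage Learning: Uniqueness and the Exact Price of a Larger Action Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing advantage learning (SAL) multiplies every action gap by a constant and keeps the ranking of all actions, but it converges slowly when that constant is large. We ask whether any other temporal-difference target can do better, allowing arbitrary continuous functions of one transition that ignore the names of the actions. We first show that every such target that is optimality-preserving and gap-increasing is a SAL target with variable coefficients. With at least three actions and two natural invariances, the all-preserving targets among them are exactly the SAL targets with $0\le\alpha<\omega<2/(1+\gamma)$. We then determine the best worst-case convergence rate among all targets that enlarge action gaps by a factor of at least $c$. It equals
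$$\max\Big\{\gamma,\ \frac{(1+\gamma)c-1}{(1+\gamma)c+1}\Big\},$$
and SAL attains it with explicit parameters. Thus a factor up to $1/(1-\gamma)$ costs nothing in rate, while for larger factors the convergence time must grow linearly in $c$. The limit disappears if the target may be discontinuous, or if it only has to work on deterministic problems.

## 1 Introduction

Value-based reinforcement learning with function approximation fits a model to targets computed from sampled transitions (Mnih et al. 2015). When two actions have nearly equal values, a small error can reverse their order. Problems with large action gaps are therefore easier (Farahmand 2011).

Advantage learning (AL) changes the target so that the gaps grow while the optimal state values stay the same (Baird 1999; Bellemare et al. 2016). Bellemare et al. gave sufficient conditions for this behavior and asked which of the resulting operators should be preferred. Later work introduced soft variants (Kozuno, Uchibe, and Doya 2017; Vieillard, Pietquin, and Geist 2020), random coefficients (Lu, Squillante, and Wu 2019) and bounded advantage terms (Iwaki 2025). Kozuno et al. (2022) obtained nearly optimal sample complexity for a closely related scheme.

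Gan, Zhang, and Tan (2022) proposed SAL, which combines an advantage coefficient $\alpha$ with a smoothing coefficient $\omega$. They showed that for $0\le\alpha<\omega<2/(1+\gamma)$ it multiplies all gaps by $\omega/(\omega-\alpha)$. They also showed that it is *all-preserving*, meaning that its limit ranks the actions as $Q^*$ does, and they observed that its larger gaps come with slower convergence.

These are statements about one formula. They do not say whether other all-preserving targets exist, or whether a nonlinear target could produce the same gaps faster. To our knowledge, no earlier result gives a necessary form for gap-increasing targets, or a lower bound on their convergence rate in terms of the gap.

We answer both questions for continuous one-transition targets. Every optimality-preserving, gap-increasing target has the form of SAL (Theorem 3.1). Together with two invariances, the all-preserving property singles out SAL with exactly the parameter range above (Theorem 3.2). Finally, we compute the optimal trade-off between gap and rate and show that SAL attains it (Theorem 3.3). The main idea is that a target must be correct for every distribution of the next state, which forces it to be linear in the temporal-difference error, up to the advantage term. Near a tie, one step size then governs both the state value and the gaps. Stability of the value caps this step size, and the cap limits how fast a wrong gap can be undone.

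## 2 Background

### 2.1 Notation and Basic Definitions

Fix $\gamma\in(0,1)$ and the action set $\mathcal A=\{1,\dots,n\}$ with $n\ge2$, and write $H=1/(1-\gamma)$. A Markov decision process (MDP) has a finite state space, transition probabilities $P(s'|s,a)$ and real rewards $R(s,a)$. Let $\mathcal M$ be the class of all such MDPs, and $\mathcal M_1$ the subclass with $|R|\le1$. All norms are maximum norms.

We call the vector $Q(s,\cdot)\in\mathbb R^n$ the *row* of $Q$ at $s$, and write $V(s)=\max_aQ(s,a)$. For a row $q$, put
$$v(q)=\max_aq_a,\qquad G_a(q)=v(q)-q_a .$$
The all-ones row is $\mathbf 1$.

### 2.2 The Bellman Operator

The optimal Bellman operator is $\mathcal TQ=R+\gamma PV$, where $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. Its fixed point is $Q^*$, with state values $V^*$.

The smooth operator $(1-\omega)Q+\omega\mathcal TQ$ is a contraction with modulus $|1-\omega|+\gamma\omega$ when $0<\omega<2/(1+\gamma)$; see Smirnova and Dohmatob (2020) and Goyal and Grand-Clément (2023). Lower bounds of order $\gamma^k$ are known for methods that combine Bellman backups linearly (Goyal and Grand-Clément 2023; Lee and Ryu 2023). Those bounds do not involve the action gap.

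### 2.3 Advantage Learning and Its Smoothed Version

Consider an operator $\mathcal T'$ and its iterates $Q_{k+1}=\mathcal T'Q_k$. Each property below is required for every $Q_0$, state and action.

**Definition 2.1** (Bellemare et al. 2016). $\mathcal T'$ is *optimality-preserving* if $V_k\to V^*$ and $\limsup_kQ_k(s,a)<V^*(s)$ whenever $Q^*(s,a)<V^*(s)$. It is *gap-increasing* if $\liminf_k[V_k(s)-Q_k(s,a)]\ge V^*(s)-Q^*(s,a)$.

**Definition 2.2** (Gan, Zhang, and Tan 2022). $\mathcal T'$ is *all-preserving* if $\hat Q=\lim_kQ_k$ exists, $\max_a\hat Q(s,a)=V^*(s)$, and $Q^*(s,a)\ge Q^*(s,a')$ implies $\hat Q(s,a)\ge\hat Q(s,a')$.

Theorem 1 of Bellemare et al. states that $\mathcal T'$ is optimality-preserving and gap-increasing if, for some $\beta\in[0,1)$ and all $Q$,
$$\mathcal TQ-\beta(V-Q)\le\mathcal T'Q\le\mathcal TQ. \tag{1}$$
They also point out operators that violate such bounds and fail. This does not make (1) necessary, and indeed SAL with $\omega\ne1$ violates it.

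The SAL operator is
$$\mathcal T_{SAL}Q=(1-\omega)Q+\omega\mathcal TQ+\alpha(Q-V),$$
and AL is the case $\omega=1$. Its limit is $V^*+c(Q^*-V^*)$ with $c=\omega/(\omega-\alpha)$. For AL, the bound of Kozuno, Uchibe, and Doya (2017) gives the rate $\max\{\gamma,1-1/c\}$.

## 3 Methods

We first specify the operators with which SAL is compared. We then find their form and their best possible rate.

### 3.1 Target Rules

**Definition 3.1 (Target rule).** A *target rule* is a continuous real function $F(q,a,r,q')$ of a current row, an action, a reward and a next row. It must be unchanged when the same permutation of action labels is applied to $q$, $a$ and $q'$. Its operator is
$$\mathcal T_FQ(s,a)=\sum_{s'}P(s'|s,a)\,F\big(Q(s,\cdot),a,R(s,a),Q(s',\cdot)\big).$$

This is the operator obtained by exact least-squares regression on the target $F$. The rule may depend on $\gamma$ and $n$. We do not assume that it is monotone, Lipschitz or differentiable.

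Throughout, $y=r+\gamma v(q')$ denotes the ordinary Q-learning target. The SAL rule is
$$F=(1-\omega)q_a+\omega y-\alpha G_a(q). \tag{2}$$

**Definition 3.2 (Gain).** Let $c\ge1$. A rule has *gain $c$* on a class of MDPs if, for every MDP in the class and every $Q_0$,
$$V_k\to V^*\qquad\text{and}\qquad\liminf_k\,[V_k(s)-Q_k(s,a)]\ge c\,[V^*(s)-Q^*(s,a)]\quad\text{for all }s,a.$$

Gain 1 means exactly that the operator is optimality-preserving and gap-increasing. The gain is only a lower bound on the enlargement, and the values of suboptimal actions need not converge.

### 3.2 Characterization of SAL

**Theorem 3.1 (Structure).** *Let $F$ have gain $c$ on $\mathcal M$. There is a continuous function $w=w(q,a,r)>0$, not depending on the next row, such that for all arguments*
$$F(q,a,r,q')=(1-w)q_a+wy-\alpha G_a(q),$$
*where $\alpha=\alpha(q,a,r,q')$ satisfies $(1-1/c)\,w\le\alpha\le w$.*

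Appendix A.3 contains the proof.

For $c=1$, the theorem says that $\mathcal T_FQ=(1-w)Q+w\mathcal T'Q$, where $\mathcal T'$ satisfies (1) with $\beta=1$. So, apart from this endpoint, the conditions of Bellemare et al. become necessary once smoothing is allowed. Although the hypothesis concerns only the limit of the iteration, the conclusion holds at every input.

To obtain constant coefficients, we use two invariances that AL and SAL both have.

- **(I1) Reward units do not matter.** For $t>0$ and $h\in\mathbb R$,
$$F(tq+h\mathbf 1,\ a,\ tr+(1-\gamma)h,\ tq'+h\mathbf 1)=tF(q,a,r,q')+h .$$
- **(I2) The current row enters only through $q_a$ and $v(q)$.** The dependence on the next row is unrestricted.

**Theorem 3.2 (Uniqueness).** *Let $n\ge3$, and let $F$ be a target rule satisfying (I1) and (I2). Then $\mathcal T_F$ is all-preserving and gap-increasing on every MDP in $\mathcal M$ if and only if $F$ is the SAL rule (2) with constants*
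$$0\le\alpha<\omega<\frac2{1+\gamma}.$$

The "if" direction is due to Gan, Zhang, and Tan (2022). The converse is proved in Appendix A.4.

**Remark 3.1.** The all-preserving property cannot be weakened to optimality-preserving. For $0<\alpha<1$, the persistent AL target $y-\alpha\min\{G_a(q),G_a(q')\}$ of Bellemare et al. satisfies (I1), (I2) and (1), but it is not SAL. It follows that it is not all-preserving when $n\ge3$.

**Remark 3.2.** Neither invariance can be dropped. Consider $F=y-\frac12\min\{G_a(q),B\}$, where $B$ is either $1$ or the mean of $G_1(q),\dots,G_n(q)$. The first choice violates only (I1), and the second only (I2). Both satisfy (1), so $V_k\to V^*$. At a state with true gaps $g_a$, the gaps then evolve by $G_a\mapsto g_a+\frac12\min\{G_a,B\}+o(1)$. This is a contraction with a vanishing perturbation, and its limit is ordered as the $g_a$ are. Hence both rules are all-preserving.

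### 3.3 The Optimal Convergence Rate for a Given Gain

As in the performance bound of Gan, Zhang, and Tan, we start from $Q_0=0$ and ask for guarantees that are uniform over MDPs. Define
$$E_k=\sup_{\mathcal M_1}\|V_k-V^*\|,\qquad L_k=\sup_{\mathcal M_1}\ \sup_{\pi_k}\|V^*-V^{\pi_k}\|,$$
where $\pi_k$ ranges over the greedy policies of $Q_k$. The corresponding rates are
$$\rho(F)=\liminf_kE_k^{1/k},\qquad\rho_\pi(F)=\liminf_kL_k^{1/k}.$$
We call $1/(1-\rho)$ the *time constant* of a rate $\rho<1$. The next theorem needs neither the invariances nor the all-preserving property.

**Theorem 3.3 (Optimal trade-off).** *Let $F$ have gain $c$ on $\mathcal M_1$, and put $\omega=F(0,a,0,\mathbf 1)/\gamma$. Then*
$$\rho(F)\ge\min\Big\{1,\ \max\big\{|1-\omega|+\gamma\omega,\ 1-\omega/c\big\}\Big\}. \tag{3}$$
*The minimum of $\rho(F)$ over all rules with gain $c$ on $\mathcal M_1$ is*
$$\rho^*(c)=\max\Big\{\gamma,\ \frac{(1+\gamma)c-1}{(1+\gamma)c+1}\Big\}.$$
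*It is attained by SAL with*
$$\omega^*=\max\Big\{1,\ \frac{2c}{(1+\gamma)c+1}\Big\},\qquad\alpha^*=\Big(1-\frac1c\Big)\omega^*,$$
*and every rule that attains it has $\omega=\omega^*$.*

The proof is in Appendix A.5. The slow instances are deterministic and have at most three states, with rewards that depend on $k$.

In terms of time constants, the optimum is
$$\tau^*(c)=\max\Big\{H,\ \frac{(1+\gamma)c+1}2\Big\}.$$
For $c\le H$, plain AL is optimal and has the rate of value iteration. For $c>H$, every rule is slower than value iteration, and every optimal rule has $\omega>1$. Moreover, $\alpha^*>1$ exactly when $c>3H$. The extended parameter range found by Gan, Zhang, and Tan is therefore what optimality at large gains requires.

The same limit applies to the greedy policy.

**Corollary 3.1.** *Let $\gamma\ge1/3$, and let $F$ have gain $c$ on $\mathcal M_1$ with $\rho(F)<1$. Then*
$$\rho_\pi(F)\ge\max\Big\{\gamma,\ 1-\frac2{(1+\gamma)c}\Big\}.$$
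*So the time constant of its policy loss is at least $\tau^*(c)-\frac12$. SAL with $(\omega^*,\alpha^*)$ has a policy time constant of at most $\tau^*(c)$.*

**Remark 3.3 (Fixed margins).** Suppose that a rule always has $V_k\to V^*$ on $\mathcal M_1$, and gives every suboptimal action an asymptotic gap of at least some fixed $m>0$. The proof of (3) uses the gap inequality only at rows of fixed points that are arbitrarily close to $0$. At such rows all actions must be optimal, so the inequality holds for every $c$. Hence $\rho(F)\ge1$: a fixed margin rules out uniform geometric convergence.

**Remark 3.4 (Persistent errors).** Let $F$ have gain $c$ with $\rho(F)<1$, so that $0<\omega<2/(1+\gamma)$. Take a one-state MDP with rewards $\pm g/2$ for small $g>0$. Lemma A.4 gives $\|\mathcal T_F0\|<g/(1+\gamma)$. A repeated regression error of this size can therefore hold the iteration at $Q=0$ forever, however large $c$ is. For the Bellman operator the corresponding error is $g/2$.

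## 4 Examples

### 4.1 Comparison of Parameter Settings

By (3) and Lemma A.1, the exact rate of SAL is $\max\{|1-\omega|+\gamma\omega,\ 1-\omega+\alpha\}$. Table 1 evaluates this formula. Its first three settings appear in Gan, Zhang, and Tan (2022).

| $(\omega,\alpha)$ | Gain $c$ | Time constant | Optimum $\tau^*(c)$ |
|---|---|---|---|
| $(1,\ 0.9)$ | 10 | 100 | 100 |
| $(0.95,\ 0.9)$ | 19 | 105.3 | 100 |
| $(0.3,\ 0.2)$ | 3 | 333.3 | 100 |
| $(1,\ 0.999)$ | 1000 | 1000 | 995.5 |
| $(2000/1991,\ 1998/1991)$ | 1000 | 995.5 | 995.5 |

*Table 1: Exact time constants for $\gamma=0.99$.*

At every gain, the time constant of AL is within a factor $2/(1+\gamma)$ of the optimum. For $\gamma=0.99$, no redesign of the target within Definition 3.1 can thus save more than 0.5%. At a fixed gain, $\omega<1$ is always slower than AL. The case for such smoothing must rest on its effect on errors, which these rates do not measure.

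### 4.2 Two Ways around the Limit

**Proposition 4.1.** *For every $c\ge1$, gain $c$ and a rate of at most $\gamma$ can be achieved together in each of the following settings:*

1. *on $\mathcal M_1$, by a rule that is allowed to be discontinuous;*
2. *on the deterministic MDPs in $\mathcal M_1$, by the target rule*
$$F=y-\min\big\{(c-1)(v(q)-y)_+,\ (1-1/c)\,G_a(q)\big\}.$$

Both constructions are verified in Appendix A.6. The first shows that continuity is needed in Theorem 3.3. The second locates the source of the limit: a rule is slow on some deterministic MDPs because it must also deliver its gain on stochastic ones.

## 5 Conclusion

Every continuous one-transition target that is optimality-preserving and gap-increasing has the form of SAL. Under two invariances, the all-preserving ones are exactly the SAL operators. The optimal time constant at gain $c$ is $\max\{H,((1+\gamma)c+1)/2\}$, and SAL attains it. These results concern a fixed rule applied to a single table of action values. We have not determined the trade-off for rules that use several next-state samples, several past iterates, or random coefficients.

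## Appendix

### A.1 Convergence of SAL

The following bound is essentially that of Gan, Zhang, and Tan (2022). We include a proof for arbitrary $Q_0$. Working with a weighted sum of past values follows Azar, Gómez, and Kappen (2012) and Kozuno, Uchibe, and Doya (2017).

**Lemma A.1.** *Let $0\le\alpha<\omega<2/(1+\gamma)$. Put*
$$c=\frac{\omega}{\omega-\alpha},\qquad\lambda=1-\frac\omega c,\qquad\xi=|1-\omega|+\gamma\omega,\qquad\varrho=\max\{\xi,\lambda\}<1,$$
*and $\hat Q=V^*+c(Q^*-V^*)$. The SAL iterates satisfy, for $k\ge1$,*
$$\|Q_k-\hat Q\|\le(1+2k)\varrho^{k-1}\|Q_0-\hat Q\|.$$
*Hence SAL is all-preserving, has gain $c$, and satisfies $\rho\le\varrho$ and $\rho_\pi\le\varrho$.*

*Proof.* We have $|\lambda|\le\varrho$, since $-\lambda\le\omega-1\le\xi$. The iteration is
$$Q_{k+1}=\lambda Q_k+\omega(R+\gamma PV_k)-\alpha V_k,$$
and $\hat Q$ is a fixed point with state values $V^*$. Put $X_k=Q_k-\hat Q$, $e_k=V_k-V^*$, $S_0=0$ and $S_{k+1}=\lambda S_k+e_k$. By induction,
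$$X_k=\lambda^kX_0+\omega\gamma PS_k-\alpha S_k. \tag{4}$$
Thus $e_k=N_k-\alpha S_k$, where $N_k=\max_a[\hat Q-V^*+\lambda^kX_0+\omega\gamma PS_k]$. Since $\max_a[\hat Q-V^*]=0$,
$$\|N_k\|\le\varrho^k\|X_0\|+\omega\gamma\|S_k\|.$$
Also $S_{k+1}=(1-\omega)S_k+N_k$, so $\|S_{k+1}\|\le\xi\|S_k\|+\varrho^k\|X_0\|$. This gives $\|S_k\|\le k\varrho^{k-1}\|X_0\|$. The stated bound follows from (4) and $\omega\gamma+\alpha<2$.

On $\mathcal M_1$ with $Q_0=0$, we have $\|X_0\|\le(2c-1)H$. A greedy action of $Q_k$ has true gap at most $2\|X_k\|/c$, so $\|V^*-V^{\pi_k}\|\le2H\|X_k\|/c$. Together with $\|e_k\|\le\|X_k\|$, this proves both rate bounds. ∎

### A.2 Fixed Points of a Target Rule

In this subsection $F$ has gain $c$ on a class that is either $\mathcal M$ or $\mathcal M_1$. All rewards are understood to be allowed in that class. Write
$$f(q,a,r,q')=F(q,a,r,q')-q_a,\qquad J_a(q)=\big[v(q)-G_a(q)/c,\ v(q)\big].$$
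Let $\Omega$ be the set of all rows of fixed points of $\mathcal T_F$, over all MDPs in the class.

A finitely supported probability distribution $\nu$ on $\Omega$ *balances* $(q,a,r)$ if $\mathbb E_{q'\sim\nu}f(q,a,r,q')=0$. Its *mean target* is $r+\gamma\,\mathbb E_{q'\sim\nu}v(q')$. An MDP is *tied* if $R$ and $P$ do not depend on the action.

**Lemma A.2.**

*(a) In a tied MDP, $Q^*$ is a fixed point of $\mathcal T_F$. In particular, $x\mathbf 1\in\Omega$ whenever $(1-\gamma)x$ is an allowed reward.*

*(b) A row $q$ lies in $\Omega$ if and only if, for every $a$, there are a reward $r_a$ and a distribution $\nu_a$ balancing $(q,a,r_a)$. For any such choice, $q$ is the row of a fixed point at a state $s$ where $Q^*(s,a)$ is the mean target of $\nu_a$ for every $a$.*

*(c) If $q\in\Omega$, every distribution balancing $(q,a,r)$ has its mean target in $J_a(q)$.*

*Proof.* Starting the iteration at a fixed point $\hat Q$, Definition 3.2 gives
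$$\max_a\hat Q=V^*,\qquad V^*-\hat Q\ge c\,(V^*-Q^*)\ge0. \tag{5}$$

(a) Start from $Q_0=0$. By invariance under relabeling, every row of every iterate is constant. Thus $V_k\to V^*$ implies $Q_k\to Q^*$, and the limit is a fixed point by continuity. For the last claim, use a single state.

(b) If $q$ is a row of a fixed point, its rewards and transition probabilities supply the $r_a$ and $\nu_a$.

Conversely, for each row in the support of some $\nu_a$, take an MDP and a fixed point containing that row. Form their disjoint union and add a new state $s$. At $s$, action $a$ pays $r_a$ and moves to the corresponding states with the probabilities $\nu_a$. Assigning the row $q$ to $s$ gives a fixed point. By (5), each successor with row $q'$ has optimal value $v(q')$. So $Q^*(s,a)$ is the mean target of $\nu_a$.

(c) Use the given distribution for $a$, and those supplied by (b) for the other actions. Then apply (5) at the new state. ∎

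For fixed $(q,a,r)$, write $\phi(x)=f(q,a,r,x\mathbf 1)$ and $y_x=r+\gamma x$. A *bracket* for $(q,a,r)$ is a pair $(x_-,x_+)$ with $x_\pm\mathbf 1\in\Omega$ such that
$$y_{x_-}<\min J_a(q),\qquad y_{x_+}>\max J_a(q),\qquad\phi(x_-)\phi(x_+)<0 .$$

The next lemma adapts the mixing argument behind Osband's principle for identification functions (Osband 1985; Dimitriadis, Fissler, and Ziegel 2022). Here the identified mean is only known to lie in an interval, and the set $\Omega$ of usable observations is not known in advance.

**Lemma A.3.** *Suppose that $(q,a,r)$ has a bracket for every $a$. Then $q\in\Omega$. Moreover, fix $a$, a bracket and $q'\in\Omega$, and let $x$ be an end of the bracket with $f(q,a,r,q')\phi(x)\le0$. Then*
$$f(q,a,r,q')=\frac{\phi(x)}{y_x-\psi}\,(y-\psi), \tag{6}$$
*where $\psi\in J_a(q)$ is the mean target of a distribution balancing $(q,a,r)$.*

*Proof.* A suitable mixture of $x_-\mathbf 1$ and $x_+\mathbf 1$ balances $(q,a,r)$. So $q\in\Omega$ by Lemma A.2(b).

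Let $t=-f(q,a,r,q')/\phi(x)\ge0$. The distribution with mass $1/(1+t)$ at $q'$ and mass $t/(1+t)$ at $x\mathbf 1$ balances $(q,a,r)$. Its mean target $\psi=(y+ty_x)/(1+t)$ lies in $J_a(q)$ by Lemma A.2(c), so $\psi\ne y_x$. Finally, $y-\psi=-t(y_x-\psi)$, which is (6). ∎

**Lemma A.4 (Local form).** *The number $\omega=F(0,a,0,\mathbf 1)/\gamma$ is nonzero and independent of $a$. For each $\eta>0$ there is $\delta\in(0,1]$ such that, whenever $\|q\|,|r|,\|q'\|\le\delta$,*
$$f(q,a,r,q')=w\,\big[y-v(q)+\theta G_a(q)\big] \tag{7}$$
*for some $w\in[\omega-\eta,\omega+\eta]$ and $\theta\in[0,1/c]$. Here $w$ and $\theta$ may depend on all the arguments.*

*Proof.* Independence of $a$ follows from invariance under relabeling. Consider the tied MDP in which a state with reward $0$ moves with equal probabilities to two absorbing states with values $1$ and $-1$. By Lemma A.2(a),
$$f(0,a,0,\pm\mathbf 1)=\pm\gamma\omega .$$
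If $\omega=0$, the point mass at $\mathbf 1$ balances $(0,a,0)$ with mean target $\gamma\notin J_a(0)=\{0\}$. This contradicts Lemma A.2(c).

By continuity, $(-1,1)$ is a bracket for $(q,a,r)$ for all $a$ and all $(q,r)$ near $(0,0)$. By Lemma A.3, $\Omega$ contains a neighborhood of $0$, and (6) holds with $x=\pm1$ for all $q'$ in that neighborhood.

As $(q,r)\to(0,0)$, we have $\phi(\pm1)\to\pm\gamma\omega$ and $y_{\pm1}-\psi\to\pm\gamma$, uniformly over $\psi\in J_a(q)$. So the coefficient in (6) tends to $\omega$ uniformly in $q'$. Writing $\psi=v(q)-\theta G_a(q)$ gives (7). ∎

### A.3 Proof of Theorem 3.1

The class is now $\mathcal M$, so $x\mathbf 1\in\Omega$ for every real $x$. Let $U\subseteq\mathbb R^{n+1}$ be the set of pairs $(q,r)$ such that $(q,a,r)$ has a bracket for every $a$. It is open by continuity, and it contains $(0,0)$ by the proof of Lemma A.4.

**Step 1: the form of $f$ on $U$.** Fix $(q,r)\in U$ and $a$. Since $q\in\Omega$, Lemma A.2(c) shows that $\phi(x)\ne0$ whenever $y_x\notin J_a(q)$. So $\phi$ has a constant sign on each of the two half-lines where $y_x\notin J_a(q)$, and these signs are opposite. Any pair with one point on each half-line is therefore a bracket.

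Apply (6) to such a pair with $q'=x_+\mathbf 1$ and $x=x_-$. For large $|x_\pm|$ it reads
$$\frac{\phi(x_+)/y_{x_+}}{\phi(x_-)/y_{x_-}}=\frac{1-\psi/y_{x_+}}{1-\psi/y_{x_-}},\qquad\psi\in J_a(q).$$
The right side tends to $1$ as $x_+\to\infty$ and $x_-\to-\infty$ independently. Thus $\phi(x)/y_x$ has one sign for all large $|x|$, and $\log|\phi(x)/y_x|$ satisfies the Cauchy criterion. Hence
$$w(q,a,r)=\lim_{|x|\to\infty}\frac{\phi(x)}{y_x} \tag{8}$$
exists and is finite and nonzero.

Now fix $q'\in\Omega$ and apply (6) with the brackets $(-M,M)$ as $M\to\infty$. The coefficient tends to $w(q,a,r)$, so
$$f(q,a,r,q')=w(q,a,r)\,(y-\psi),\qquad\psi\in J_a(q). \tag{9}$$
Here $\psi$ is a limit of mean targets of distributions balancing $(q,a,r)$.

**Step 2: $U$ is closed and $w$ is continuous.** Let $(q^j,r^j)\in U$ converge to $(q,r)$. Evaluate (9) at one fixed $q'=x\mathbf 1$ with $r+\gamma x>v(q)+1$. This shows that $w(q^j,a,r^j)$ is bounded for each $a$.

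Take any subsequence along which $w(q^j,a,r^j)\to\bar w_a$ for all $a$. Passing to the limit in (9) gives
$$f(q,a,r,x\mathbf 1)\in\bar w_a\cdot\big(y_x-J_a(q)\big)\qquad\text{for all }x. \tag{10}$$
The left side has a zero in $x$. This is immediate if $\bar w_a=0$, and otherwise follows from the intermediate value theorem. Since this holds for every $a$, Lemma A.2(b) gives $q\in\Omega$.

If $\bar w_a=0$, every point mass at $x\mathbf 1$ balances $(q,a,r)$, contradicting Lemma A.2(c). So $\bar w_a\ne0$ for every $a$. Now (10) shows that $(q,r)\in U$ and that $\bar w_a=w(q,a,r)$. Thus $U$ is closed and $w$ is continuous.

**Step 3: conclusion.** Since $\mathbb R^{n+1}$ is connected, $U=\mathbb R^{n+1}$. Therefore $\Omega=\mathbb R^n$, and (9) holds for all arguments. The function $w$ never vanishes and $w(0,a,0)=\omega$, so it has the sign of $\omega$ everywhere.

Suppose that this sign is negative. In the one-state MDP with zero rewards, the iteration maps $x\mathbf 1$ to $(1-w(1-\gamma))x\mathbf 1$. From $Q_0=\mathbf 1$ the values then increase, contradicting $V_k\to0$. So $w>0$.

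Finally, write $\psi=v(q)-\theta G_a(q)$ with $\theta\in[0,1/c]$. Then (9) is the stated formula with $\alpha=w(1-\theta)$. ∎

### A.4 Proof of Theorem 3.2

Lemma A.1 gives the "if" direction. For the converse, $F$ has gain 1, so Appendix A.3 applies. By (I1) and (8), $w(tq,a,tr)=w(q,a,r)$ for $t>0$. Letting $t\to0$ gives $w\equiv\omega>0$.

**Step 1: all balancing distributions have the same mean target.** Fix numbers $x<\bar v$ and distinct actions $a,a'$. For small $|\epsilon|$, let $q^\epsilon$ have entry $x$ at $a$, entry $x+\epsilon$ at $a'$, and entry $\bar v$ elsewhere. Since $n\ge3$, we have $v(q^\epsilon)=\bar v$.

Fix a bracket for $(q^0,a',0)$. It remains a bracket for $(q^\epsilon,a',0)$ when $|\epsilon|$ is small. The unique balancing distribution on its two ends has a mean target $m(\epsilon)$ that is continuous in $\epsilon$.

Let $r$ be any reward, and let $\nu$ balance $(q^0,a,r)$ with mean target $\bar y$. By (I2), $\nu$ also balances $(q^\epsilon,a,r)$. The remaining actions can be balanced because $\Omega=\mathbb R^n$. So Lemma A.2(b) gives a fixed point with row $q^\epsilon$ at a state where
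$$Q^*(s,a)=\bar y,\qquad Q^*(s,a')=m(\epsilon).$$
Apply the all-preserving property, starting from this fixed point. It gives $\bar y\le m(\epsilon)$ for $\epsilon>0$ and $\bar y\ge m(\epsilon)$ for $\epsilon<0$. Hence $\bar y=m(0)$, whatever $r$ and $\nu$ are.

**Step 2: the rule is SAL.** The number $\psi$ in (9) is a limit of such mean targets. By Step 1 and (I2), it is therefore independent of $r$ and $q'$ when $q_a<v(q)$. When $q_a=v(q)$, it equals $v(q)$. Invariance under relabeling now gives a single function $\Psi$ such that
$$f(q,a,r,q')=\omega\,\big[y-\Psi(q_a,v(q))\big].$$
By (I1), $\Psi(tx+h,t\bar v+h)=t\Psi(x,\bar v)+h$. Thus $\Psi(x,\bar v)=\bar v-\theta(\bar v-x)$ with $\theta=-\Psi(-1,0)\in[0,1]$. This is (2) with $\alpha=\omega(1-\theta)\in[0,\omega]$.

**Step 3: the parameter range.** If $\alpha=\omega$, a fixed point must satisfy $\mathcal TQ(s,a)=V(s)$ for every $a$. This is impossible in a one-state MDP with unequal rewards. But the iterates of a continuous all-preserving operator converge to a fixed point, so $\alpha<\omega$.

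Finally, take the tied MDP with zero rewards in which two states lead to each other. Starting from the rows $\mathbf 1$ and $-\mathbf 1$, each iteration multiplies $Q$ by $1-\omega(1+\gamma)$. Convergence requires $\omega<2/(1+\gamma)$. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.1

Let $F$ have gain $c$ on $\mathcal M_1$, let $\omega$ be as in Lemma A.4, and put
$$\xi=|1-\omega|+\gamma\omega,\qquad\lambda=1-\omega/c,\qquad\mu=1-\omega(1-\gamma).$$
For every real $\omega$ we have $\xi\ge\gamma$. Also $\xi<1$ if and only if $0<\omega<2/(1+\gamma)$, and in that case $|\mu|\le\xi$. Below, $\delta$ is always the radius that Lemma A.4 provides for the chosen $\eta$.

**Lemma A.5.** $\rho(F)\ge\min\{1,\xi\}$.

*Proof.* Take $\eta<\xi/2$, and also $\eta<\omega-1$ if $\omega>1$. Given $k$, put
$$b=\tfrac\delta2\max\{1,\xi+2\eta\}^{-k}.$$
We use a tied MDP, so all rows remain constant. Let $e=V-V^*$ denote the error.

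If $\omega\le1$, take one state with reward $(1-\gamma)b$, so that $V^*=b$. Whenever (7) applies, an iteration multiplies $e$ by $1-w(1-\gamma)\in[\xi-\eta,\xi+\eta]$.

If $\omega>1$, take two states that lead to each other, with rewards $\pm(1+\gamma)b$, so that $V^*=(b,-b)$. Whenever (7) applies, the new error at a state $s$ with successor $s'$ is
$$(1-w)e(s)+w\gamma e(s'),\qquad w>1.$$
Initially the two errors have opposite signs. Both terms then have the sign of $e(s')$, so the signs remain opposite. The new magnitude is $(w-1)|e(s)|+w\gamma|e(s')|$, and these two coefficients sum to a number in $[\xi-2\eta,\xi+2\eta]$.

In either case, induction gives, at every state and for all $j\le k$,
$$b(\xi-2\eta)^j\le|e_j|\le b(\xi+2\eta)^j\le\delta/2 .$$
The upper bound keeps $\|Q_j\|\le\delta$, and the rewards have magnitude at most $2b\le\delta$. So (7) does apply at each step. We conclude that
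$$\rho(F)\ge\frac{\xi-2\eta}{\max\{1,\xi+2\eta\}},$$
and we let $\eta\to0$. ∎

**Lemma A.6.** *If $\xi<1$ and $\lambda>|\mu|$, then $\rho(F)\ge\lambda$ and $\rho_\pi(F)\ge\lambda$.*

*Proof.* We build an MDP in which the better actions pay a cost before their reward arrives. This creates a wrong gap, which (7) cannot remove quickly.

*Choice of constants.* Put
$$\ell=1-\frac{\omega+\eta}c,\qquad\kappa=\frac\omega2\Big(1-\frac{|\mu|}\lambda\Big)\in(0,1).$$
Take $\eta$ small enough that $\eta<\omega$, $\omega+\eta\le2$ and $|\mu|+\eta<\ell$.

Consider any numbers with $|w_i-\omega|\le\eta$ and $|\mu_i-\mu|\le\eta$, and let $p_i=\prod_{h<i}\mu_h$, with $p_0=1$. Expanding the product gives
$$|w_ip_i-\omega\mu^i|\le(\omega+\eta)(|\mu|+\eta)^i-\omega|\mu|^i .$$
Also $\sum_{i<j}x^i\ge1-|x|$ for $|x|<1$ and $j\ge1$. Therefore
$$\sum_{i<j}\frac{w_ip_i}{\ell^i}\ge\omega\Big(1-\frac{|\mu|}\ell\Big)-\Big[\frac{\omega+\eta}{1-(|\mu|+\eta)/\ell}-\frac\omega{1-|\mu|/\ell}\Big].$$
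The right side tends to $2\kappa$ as $\eta\to0$. So for all small $\eta$ and all such sequences,
$$\sum_{i<j}w_ip_i\,\ell^{-i}\ge\kappa\qquad(j\ge1). \tag{11}$$
Fix such an $\eta$. Given $k\ge1$, put
$$b=\frac{\delta(1-\ell)}2,\qquad g=\frac{\kappa\gamma b\,\ell^{k-1}}{2c}.$$

*The MDP.* There are three states $s,u,z$.

- Under every action, $z$ is absorbing with reward $0$, and $u$ is absorbing with reward $(1-\gamma)b$.
- At $s$, action 1 pays $0$ and leads to $z$.
- At $s$, every other action pays $g-\gamma b$ and leads to $u$.

Thus $Q^*(s,1)=0$ and $Q^*(s,a)=g$ for $a\ne1$. All rewards have magnitude at most $b\le\delta$.

*The iterates.* By (7), the row at $z$ remains $0$. The row at $u$ is $b(1-p_j)\mathbf 1$, where $p_0=1$ and $p_{j+1}=\mu_jp_j$ with $|\mu_j-\mu|\le\eta$. In particular $|p_j|\le\ell^j$, so this row stays within the radius $\delta$.

We claim that for $0\le j\le k$, the row at $s$ is $(0,-D_j,\dots,-D_j)$ with $0\le D_j\le\delta$, and that $D_j>0$ when $j\ge1$. This holds for $j=0$ with $D_0=0$.

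Suppose that it holds at all times $i<j$. At those times action 1 is greedy and has $y=0$, so (7) leaves its value at $0$. The other actions remain equal by invariance under relabeling. They have $y=g-\gamma bp_i$, so (7) gives
$$D_{i+1}=(1-w_i\theta_i)D_i+w_i(\gamma bp_i-g),\qquad\ell\le1-w_i\theta_i\le1 .$$
Since $D_i\ge0$ for $i<j$, we obtain the upper bound $D_j\le2b\sum_{i<j}\ell^i\le\delta$. For the lower bound, (11) and $(\omega+\eta)/(1-\ell)=c$ give
$$D_j\ge\sum_{i<j}\ell^{j-1-i}w_i(\gamma bp_i-g)\ge\kappa\gamma b\,\ell^{j-1}-cg\ge cg>0 .$$
This proves the claim.

At time $k$, action 1 is therefore the only greedy action at $s$. We have $V_k(s)=V^{\pi_k}(s)=0$, while $V^*(s)=g$. So $E_k\ge g$ and $L_k\ge g$. Since $b$ does not depend on $k$, both rates are at least $\ell$, and $\ell\to\lambda$ as $\eta\to0$. ∎

*Proof of Theorem 3.3.* If $\xi\ge1$ or $\xi\ge\lambda$, Lemma A.5 gives (3). Otherwise $\xi<1$ and $\lambda>\xi\ge|\mu|$, so Lemma A.6 gives (3).

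It remains to minimize $\max\{\xi,\lambda\}$ over $\omega$, which is the familiar balancing of two modes in Richardson iteration.

- If $c\le H$, then $\omega=1$ gives $\lambda\le\xi=\gamma$. Every other $\omega$ gives $\xi>\gamma$.
- If $c>H$, then $1<\omega^*<2/(1+\gamma)$, and $\xi=\lambda=\rho^*(c)$ at $\omega=\omega^*$. A smaller $\omega$ strictly increases $\lambda$, and a larger one strictly increases $\xi$.

Thus $\rho(F)\ge\rho^*(c)$, with strict inequality unless $\omega=\omega^*$. By Lemma A.1, SAL with $(\omega^*,\alpha^*)$ has gain $c$ and rate at most $\rho^*(c)$. ∎

*Proof of Corollary 3.1.* Consider a state $s$ from which action 1 leads to a zero-reward absorbing state. Let all other actions enter a deterministic path. The only nonzero reward equals $1$ and is collected on this path at time $k$. Since $f(0,a,0,0)=0$, we have $Q_k(s,\cdot)=0$. Action 1 is then greedy and loses $\gamma^k$, so $\rho_\pi(F)\ge\gamma$. This proves the lower bound when $c\le H$.

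Now let $c>H$. By Lemma A.5, $\rho(F)<1$ implies $0<\omega<2/(1+\gamma)$. Since $\gamma\ge1/3$, this gives $\mu>0$, and $c>H$ gives $\lambda>\mu$. Lemma A.6 then yields
$$\rho_\pi(F)\ge1-\frac\omega c>1-\frac2{(1+\gamma)c}.$$
The upper bound for SAL is in Lemma A.1. ∎

### A.6 Proof of Proposition 4.1

**Part 1.** Let $M=3cH$. Let $d(x)$ be the number $x+M\,\mathbb I[x<-M/2]$, clipped to $[-H,H]$. Then $d(x)=d(x-M)=x$ for $|x|\le H$. Define
$$F=r+\gamma\max_{a'}d(q'_{a'})-M\,\mathbb I\big[d(q_a)<\max_{a'}d(q_{a'})\big].$$
On $\mathcal M_1$, the tables $\tilde Q_k=d(Q_k)$ satisfy $\tilde Q_{k+1}=\mathcal T\tilde Q_k$. Hence $\|\tilde Q_k-Q^*\|\le2H\gamma^k$.

We have $Q_{k+1}\le\tilde Q_{k+1}$, with equality at the greedy actions of $\tilde Q_k$. Those actions have true gap at most $4H\gamma^k$. It follows that $\|V_{k+1}-V^*\|\le6H\gamma^k$.

An action with true gap $g>0$ is eventually never greedy for $\tilde Q_k$. Its gap therefore tends to $g+M$, which is at least $cg$ because $g\le2H$.

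**Part 2.** In a deterministic MDP, $y=\mathcal TQ_k(s,a)$. So $Q_{k+1}(s,a)\le\mathcal TQ_k(s,a)$, with equality if $a$ is greedy for $Q_k$ or if $\mathcal TQ_k(s,a)\ge V_k(s)$.

Let $\Delta_k=\|(V_k-V_{k+1})_+\|$. We use the near-monotonicity argument of Bellemare et al. (2016). For $k\ge1$ and a greedy action $a$ of $Q_k$,
$$V_{k+1}(s)\ge\mathcal TQ_k(s,a)\ge\mathcal TQ_{k-1}(s,a)-\gamma\Delta_{k-1}\ge V_k(s)-\gamma\Delta_{k-1}.$$
Thus $\Delta_k\le\gamma^k\Delta_0$.

Put $W_k(s)=\max_a\mathcal TQ_k(s,a)$. If $W_k(s)\ge V_k(s)$, then $V_{k+1}(s)=W_k(s)$. Otherwise,
$$W_k(s)\ge V_{k+1}(s)\ge V_k(s)-\Delta_k\ge W_k(s)-\Delta_k .$$
In both cases $|V_{k+1}(s)-W_k(s)|\le\Delta_k$. Since $\|W_k-V^*\|\le\gamma\|V_k-V^*\|$, we obtain
$$\|V_k-V^*\|\le\gamma^k\|V_0-V^*\|+k\gamma^{k-1}\Delta_0 .$$
For $Q_0=0$ we have $\Delta_0\le1$, so the worst-case rate is at most $\gamma$.

Finally, for any $Q_0$, the gap $\Gamma_k$ of an action with true gap $g$ satisfies
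$$\Gamma_{k+1}=g+\min\{(c-1)g,\ (1-1/c)\Gamma_k\}+o(1).$$
This is a contraction with fixed point $cg$ and a vanishing perturbation, so $\Gamma_k\to cg$. ∎
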